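\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cm}{c^{\max}}

\begin{document}
\title{Short Proofs of UAV Traffic Stability Conditions using a Single Fluid Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the stability theorem of Zhou, Jin and Sun for tandem links of unmanned aerial vehicle (UAV) traffic, with a necessary correction to its exponent. In their model the inflow is constant, the capacities follow a finite irreducible Markov chain, and a link at critical density can receive the maximum flow. We observe that the upstream queue plus the downstream excess over the critical density is dominated by a single fluid queue. This removes the invariant set from the argument, and the general stability theory of Markov processes is not needed. When their bilinear condition holds with parameter $\beta$, we bound the exponential moment of order $2\beta$ from every initial state. This order is the best possible. The order $1$ in the original statement follows when $\beta\ge 1/2$ and can fail for every smaller $\beta$. The method also proves their merge theorem with order $2\beta$, whenever its condition is well defined.
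\end{abstract}

\section{Introduction}

Bad weather lowers the capacity of an airway, and the resulting queue of UAVs can block the airways that feed it. Zhou, Jin and Sun~\cite{ZJS} describe this effect by fluid queues whose capacities switch according to a Markov chain, with flows as in the cell transmission model~\cite{Daganzo}. Their central result, \cite[Theorem~2]{ZJS}, concerns two links in tandem. It says that stability requires the inflow to be at most the mean capacity of each link, and that a system of bilinear inequalities is sufficient. Their Theorem~3 is the analogue for a merge, and its proof is omitted there. All our references to~\cite{ZJS} are to the 2019 arXiv version.

In this paper, we look for a more direct proof. The only earlier proof of the tandem theorem that we know is the one in~\cite{ZJS}, which follows the freeway analysis of Jin and Amin~\cite{JA}. It constructs a box of states and proves its invariance face by face. It then splits the box in two, estimates the generator of $\alpha_i\exp(\beta(2q_1+q_2))$ on each part, and applies the Foster--Lyapunov theorem of Meyn and Tweedie~\cite{MT}. The box is needed because the derivative of $2q_1+q_2$ contains both the flow into and the flow out of the downstream link. The first is small when that link is nearly full, and the second is small when it is nearly empty.

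We use instead the quantity
\[
X=Q_1+(Q_2-q_c)^+,
\]
where $q_c$ is the critical density. Its derivative contains only one flow at a time, and when $X>q_c$ that flow is at capacity. No part of the state space has to be excluded. What remains is a bound for one scalar queue, which follows from the product rule.

Several ingredients have predecessors. The mode-weighted exponential in our scalar bound comes from~\cite{JA,ZJS}, and its proof is an elementary case of the drift argument of~\cite{MT}. The stability of a single fluid queue is classical~\cite{Kulkarni}, as are piecewise linear Lyapunov functions for fluid networks~\cite{DW}. The closest idea that we know is due to Tang and Jin~\cite{TJ}. To bound first moments in networks, they give a downstream link a weight that rises linearly from $0$ to $1$ across an invariant interval. Our $X$ corresponds to a weight that jumps from $0$ to $1$ at $q_c$. They also show that a mode-dependent control attains the expected minimum cut capacity, a quantity that appears below for the uncontrolled tandem. A related tandem model with piecewise constant discharge rates is treated in~\cite{JA2} by a quadratic Lyapunov function.

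The statement in~\cite{ZJS} needs one correction. Stability is defined there through $\E\exp(|Q|)$. The Lyapunov function used there is within constant factors of $\exp(2\beta|Q|)$, so the original argument controls the moment of order $2\beta$. We prove the theorem with that order, and we show that no larger order follows from the hypothesis. Under the model assumptions of Section~\ref{sec:pre}, our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of both parts of the tandem theorem (Theorem~\ref{th:tandem}; the whole proof is Appendices~\ref{app:lemma} and~\ref{app:tandem}). The bound of order $2\beta$ holds from every initial state, without time averaging, and under a weaker hypothesis.
\item We show that the order $2\beta$ is optimal for every $\beta$ (Proposition~\ref{pr:sharp}). In particular, the sufficient condition as printed in~\cite{ZJS} is valid for $\beta\ge1/2$ and false in general.
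\item We prove the merge theorem with order $2\beta$, provided that the set defining its condition is nonempty (Theorem~\ref{th:merge}). A different argument is needed here, because the box proposed for the merge in~\cite{ZJS} is not always invariant.
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

We write $|q|$ for the $1$-norm and $x^+=\max\{x,0\}$. The mode $I(t)$ is an irreducible continuous-time Markov chain on $\mathcal I=\{1,\dots,m\}$, with generator $\Lambda=(\lambda_{ij})$ and stationary distribution $p$. For $\alpha\in\mathbb R^m$,
\[
(\Lambda\alpha)_i=\sum_{j}\lambda_{ij}(\alpha_j-\alpha_i).
\]
Inflows are nonnegative constants. Link $j$ has capacity $c_{ji}\in[0,\cm]$ in mode $i$, where $\cm>0$, and $c_j^{\min}=\min_i c_{ji}$. The speeds $v,w$ and the downstream buffer size $\theta$ are positive. As in~\cite{ZJS}, the critical density $q_c$ is assumed to satisfy
\begin{equation}\label{eq:crit}
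vq_c=\cm\le w(\theta-q_c).
\end{equation}
It is also assumed in~\cite{ZJS} that each link attains $\cm$ in some mode. Our proofs do not use this, but our examples satisfy it.

\begin{definition}
Let $\gamma>0$. A system with queue vector $Q(t)$ is \emph{$\gamma$-stable} if, from every initial state,
\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\frac1t\int_0^t\E\, e^{\gamma|Q(\tau)|}\dd\tau<\infty .
\end{equation}
\end{definition}

Stability in~\cite{ZJS} is $1$-stability. Our sufficient conditions give the stronger bound
\begin{equation}\label{eq:strong}
\limsup_{t\to\infty}\E\, e^{\gamma|Q(t)|}\le C,
\end{equation}
with $C<\infty$ independent of the initial state. All flows below are bounded, so the paths of $Q$ are Lipschitz with a nonrandom constant. The integrand in \eqref{eq:stable} is therefore locally bounded, and \eqref{eq:strong} implies \eqref{eq:stable}.

For a Lipschitz function $u$ of time we have
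\begin{equation}\label{eq:plus}
\frac{\mathrm d}{\mathrm dt}\,u^+=\dot u\,\mathbf 1_{\{u>0\}}\qquad\text{almost everywhere}.
\end{equation}
Indeed, where $u\le0$ the Lipschitz function $u^+$ is at a minimum, so its derivative vanishes if it exists. All statements about time derivatives below are meant almost everywhere.

\section{Main Results}

In this section, we state a moment bound for one queue and then reduce the tandem and merge systems to it.

\subsection{Single Queue}

A single queue with inflow $a$ and capacities $c_i$ obeys $\dot Q=a-c_I$ when $Q>0$, and $\dot Q=(a-c_I)^+$ when $Q=0$. We need only an upper bound on the growth rate above a fixed level.

\begin{lemma}\label{le:single}
Let $X$ be a real process adapted to $I$, with nonrandom initial value and with paths that are Lipschitz with a nonrandom constant. Suppose that, for some $K\in\mathbb R$ and $r\in\mathbb R^m$,
\[
\dot X\le r_I\quad\text{whenever } X>K .
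\]
If positive constants $\alpha_1,\dots,\alpha_m$ and $\gamma$ satisfy
\begin{equation}\label{eq:scalar}
\gamma r_i\alpha_i+(\Lambda\alpha)_i\le-1\qquad\text{for all } i\in\mathcal I,
\end{equation}
then $\limsup_{t\to\infty}\E\,e^{\gamma X(t)}\le C$, where $C<\infty$ depends only on $K,\gamma,\alpha,\Lambda$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\subsection{Tandem Queue with Spillback}

The state is $q=(q_1,q_2)\in[0,\infty)\times[0,\theta]$. The flows in mode $i$ and the dynamics are
\begin{equation}\label{eq:tandem}
\begin{gathered}
f_{12}=\min\{vq_1,\;c_{1i},\;w(\theta-q_2)\},\qquad f_2=\min\{vq_2,\;c_{2i}\},\\
\dot Q_1=a-f_{12},\qquad \dot Q_2=f_{12}-f_2 .
\end{gathered}
\end{equation}
The condition of~\cite{ZJS} is written in terms of
\[
\mathcal F_1(i)=\min\{f_{12}(i,q)+f_2(i,q):\ q_1\ge q_c,\ \underline{q_2}\le q_2\le\overline{q_2}\},
\]
where $\underline{q_2}=\min\{a,c_1^{\min}\}/v$ and $\overline{q_2}=\theta-c_2^{\min}/w$. By \eqref{eq:crit}, $\underline{q_2}\le q_c\le\overline{q_2}$. For us these two numbers serve only to state the hypothesis. We also define the bottleneck capacity
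\begin{equation}\label{eq:b}
b_i=\min\{c_{1i},c_{2i}\}.
\end{equation}

\begin{theorem}\label{th:tandem}
Consider system \eqref{eq:tandem} under the assumptions of Section~\ref{sec:pre}.
\begin{enumerate}
\item[(a)] If it is $\gamma$-stable for some $\gamma>0$, then $a\le\sum_ip_ic_{ji}$ for $j=1,2$.
\item[(b)] If positive constants $\alpha_1,\dots,\alpha_m$ and $\beta$ satisfy
\begin{equation}\label{eq:bil}
\alpha_i\beta\bigl(2a-\mathcal F_1(i)\bigr)+\sum_j\lambda_{ij}(\alpha_j-\alpha_i)\le-1\qquad\text{for all }i\in\mathcal I,
\end{equation}
then \eqref{eq:strong} holds with $\gamma=2\beta$ from every initial state, so the system is $2\beta$-stable. The same is true under the weaker hypothesis in which $2b_i$ replaces $\mathcal F_1(i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tandem}.
\end{proof}

The reason for (b) is that a downstream link above the critical density discharges at capacity, while one below it does not obstruct the upstream link. A long queue is therefore always served at rate at least $b_i$.

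\subsection{Merge Link with Spillback}

The state is $q\in[0,\infty)^2\times[0,\theta]$, the inflows are $a_1,a_2$, and $a=a_1+a_2$. For $j=1,2$,
\begin{equation}\label{eq:merge}
\begin{gathered}
f_{j3}=\min\Bigl\{vq_j,\;\frac{q_j}{q_1+q_2}\,w(\theta-q_3),\;c_{ji}\Bigr\},\qquad f_3=\min\{vq_3,\;c_{3i}\},\\
\dot Q_j=a_j-f_{j3},\qquad \dot Q_3=f_{13}+f_{23}-f_3,
\end{gathered}
\end{equation}
with $f_{j3}=0$ when $q_1=q_2=0$. Following~\cite{ZJS}, put
\[
\underline{q_j}=\frac{\min\{a_j,\cm\}}{v},\qquad
\underline{q_3}=\sum_{j=1}^2\frac{\min\{a_j,c_j^{\min}\}}{v},\qquad
\overline{q_3}=\theta-\frac{c_3^{\min}}{w},
\]
and let $\mathcal F_m(i)$ be the infimum of $f_{13}+f_{23}+f_3$ in mode $i$ over the set
\[
q_1\ge\underline{q_1},\qquad q_2\ge\underline{q_2},\qquad \max\{q_1,q_2\}\ge q_c,\qquad \underline{q_3}\le q_3\le\overline{q_3}.
\]
This definition presupposes $\underline{q_3}\le\overline{q_3}$, which holds in particular when $a\le\cm$. The quantity is written as a minimum in~\cite{ZJS}, but it need not be attained. The role of the bottleneck capacity is now played by
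\begin{equation}\label{eq:bm}
b_i=\min\bigl\{c_{3i},\;c_{1i}+c_{2i},\;c_{1i}+a_2/2,\;c_{2i}+a_1/2\bigr\}.
\end{equation}

\begin{theorem}\label{th:merge}
Consider system \eqref{eq:merge} under the assumptions of Section~\ref{sec:pre}.
\begin{enumerate}
\item[(a)] If it is $\gamma$-stable for some $\gamma>0$, then $a_j\le\sum_ip_ic_{ji}$ for $j=1,2$, and $a\le\sum_ip_ic_{3i}$.
\item[(b)] If $\underline{q_3}\le\overline{q_3}$ and positive constants $\alpha_1,\dots,\alpha_m$ and $\beta$ satisfy
\begin{equation}\label{eq:bilm}
\alpha_i\beta\bigl(2a-\mathcal F_m(i)\bigr)+\sum_j\lambda_{ij}(\alpha_j-\alpha_i)\le-1\qquad\text{for all }i\in\mathcal I,
\end{equation}
then \eqref{eq:strong} holds with $\gamma=2\beta$ from every initial state. The same is true, with no condition on $\underline{q_3}$ and $\overline{q_3}$, when $2b_i$ replaces $\mathcal F_m(i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
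See Appendix~\ref{app:merge}.
\end{proof}

The new difficulty is that a long queue takes almost all of the receiving flow, even when its own link cannot use it. We handle this by counting each upstream queue as at least a fixed fraction of $Q_1+Q_2$.

\section{Numerical Examples}

In this section, we examine the limits of the stability conditions and their consequences for throughput. Nothing here is used in the proofs of the two theorems. Each example has two modes with $\lambda_{12}=\lambda_{21}=1$ and can be checked by hand.

\subsection{Sharpness of the Stability Conditions}

Take a tandem with $v=w=1$, $\theta=74$, $a=3$ and $c_1=c_2=[37,\,1]$. Then $\mathcal F_1=[38,\,2]$, and \eqref{eq:bil} holds with $\alpha=[1,\,4]$ and $\beta=1/8$. Started in mode~2, the chain stays there up to time $t$ with probability $e^{-t}$, and on that event $Q_1(t)\ge2t$. Hence $\E\,e^{|Q(t)|}\ge e^{t}$, and the system is not $1$-stable. The same construction works for every $\beta$.

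\begin{proposition}\label{pr:sharp}
For every $\beta>0$ and $\gamma>2\beta$, some two-mode tandem system satisfies \eqref{eq:crit} and \eqref{eq:bil} with this $\beta$, but violates \eqref{eq:stable} from every initial state with $I(0)=2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Next, take a merge with $v=w=1$, $\theta=8$, $a_1=a_2=1$, $c_1=[4,\,1]$ and $c_2=c_3=[4,\,4]$. The box of \cite[Proposition~2]{ZJS} is $[1,\infty)^2\times[2,4]$. In mode~2 at $q=(11,1,2)$ we have $f_{13}=1$, $f_{23}=1/2$ and $f_3=2$. Thus $\dot Q_3=-1/2$, and the trajectory leaves the box. Our proof of Theorem~\ref{th:merge} is unaffected, since it uses no invariance property of this box.

\subsection{Throughput under Uncertainty}

If any positive exponential moment is enough, no bilinear inequality has to be solved.

\begin{corollary}\label{co:mean}
Let $b_i=c_i$ for the single queue, and let $b_i$ be given by \eqref{eq:b} for the tandem and by \eqref{eq:bm} for the merge. Under the assumptions of Section~\ref{sec:pre}, if $a<\sum_ip_ib_i$, then the system is $\gamma$-stable for some $\gamma>0$.
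\end{corollary}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

Suppose that the same link of a tandem is the bottleneck in every mode. Then the corollary matches Theorem~\ref{th:tandem}(a), apart from the case of equality. For example, let $v=8$, $w=2$, $c_1=[800,\,800]$ and $c_2=[800,\,400]$ as in~\cite{ZJS}, with $\theta$ raised from $400$ to $500$ so that \eqref{eq:crit} holds. The system is $\gamma$-stable for some $\gamma$ when $a<600$, and for none when $a>600$.

The strict inequality cannot be dropped, even for a single queue, although \cite[Theorem~1]{ZJS} allows equality. For $a=2$ and $c=[3,\,1]$ we have $Q(t)\ge\int_0^t(a-c_I)\dd\tau$. By the Feynman--Kac formula, $\E\,e^{\gamma Q(t)}$ is then at least a row sum of $e^{tA}$, where $A=\Lambda+\gamma\operatorname{diag}(-1,1)$. This grows exponentially, because the Perron eigenvalue of $A$ is $\sqrt{1+\gamma^2}-1>0$.

\section{Conclusion}

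We have derived the tandem and merge stability conditions of~\cite{ZJS}, with moment order $2\beta$, from one scalar estimate. For the tandem, the traffic dynamics enter through two cases, according to whether the downstream density exceeds the critical density. The resulting bound holds on the whole state space, and its order cannot be improved.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{le:single}}\label{app:lemma}

Put $Y=\exp(\gamma(X-K)^+)$ and $g(t)=\E[\alpha_{I(t)}Y(t)]$. The process $\alpha_{I(t)}-\int_0^t(\Lambda\alpha)_I\dd\tau$ is a martingale. The process $Y$ is adapted, and on bounded intervals it is bounded and Lipschitz with nonrandom constants. The product rule therefore gives
\[
g(t)=g(0)+\int_0^t\E\bigl[\alpha_I\dot Y+(\Lambda\alpha)_IY\bigr]\dd\tau .
\]
Where $X>K$, the bracket is at most $-Y$ by \eqref{eq:scalar}. Elsewhere $Y=1$, and $\dot Y=0$ by \eqref{eq:plus}. In both cases the bracket is at most $D-Y$, where $D=1+\max_i|(\Lambda\alpha)_i|$. Hence $\dot g\le D-g/\max_i\alpha_i$, and so $\limsup_{t\to\infty}g(t)\le D\max_i\alpha_i$. The lemma follows from $e^{\gamma X}\le e^{\gamma K}\alpha_IY/\min_i\alpha_i$. \qed

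\subsection{Proof of Theorem~\ref{th:tandem}}\label{app:tandem}

\emph{Necessity.} We have $\dot Q_1\ge a-c_{1I}$ and $\dot Q_1+\dot Q_2\ge a-c_{2I}$. Since the law of $I(t)$ tends to $p$,
\[
\E|Q(t)|\ge\Bigl(a-\sum_ip_ic_{ji}\Bigr)t+o(t),\qquad j=1,2 .
\]
If either coefficient of $t$ is positive, then \eqref{eq:stable} fails, because $e^{\gamma x}\ge\gamma x$.

\medskip\noindent
\emph{Sufficiency.} At the point $(q_c,\underline{q_2})$ both flows are at most $c_{1i}$, since $f_2\le v\underline{q_2}\le c_1^{\min}$. At the point $(q_c,\overline{q_2})$ both are at most $c_{2i}$, since $f_{12}\le w(\theta-\overline{q_2})=c_2^{\min}$. Thus $\mathcal F_1(i)\le2b_i$, and either hypothesis of (b) gives \eqref{eq:scalar} with $\gamma=2\beta$ and $r_i=a-b_i$.

Let $X=Q_1+(Q_2-q_c)^+$, and suppose that $X>q_c$. By \eqref{eq:crit} and \eqref{eq:plus}, there are two cases.
\begin{itemize}
\item If $Q_2>q_c$, then $vQ_2\ge\cm$, so $\dot X=a-f_2=a-c_{2I}$.
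\item If $Q_2\le q_c$, then $Q_1=X>q_c$. Both $vQ_1$ and $w(\theta-Q_2)$ are at least $\cm$, so $\dot X=a-f_{12}=a-c_{1I}$.
\end{itemize}
In both cases $\dot X\le r_I$. Lemma~\ref{le:single} applies with $K=q_c$, and $|Q|\le X+q_c$ gives \eqref{eq:strong}. \qed

\subsection{Proof of Theorem~\ref{th:merge}}\label{app:merge}

\emph{Necessity.} We have $\dot Q_j\ge a_j-c_{jI}$ for $j=1,2$, and $\dot Q_1+\dot Q_2+\dot Q_3\ge a-c_{3I}$. As in Appendix~\ref{app:tandem}, if one of the three conditions fails, then $\E|Q(t)|$ grows linearly and \eqref{eq:stable} fails.

\medskip\noindent
\emph{Sufficiency.} Suppose that $\underline{q_3}\le\overline{q_3}$. At $(q_c,q_c,\overline{q_3})$ we have $f_{13}+f_{23}\le c_3^{\min}$, so $\mathcal F_m(i)\le2c_{3i}$. At $(q_1,q_c,\underline{q_3})$ we have $f_{23}\to0$ as $q_1\to\infty$, so
\[
\mathcal F_m(i)\le c_{1i}+v\underline{q_3}\le2c_{1i}+\min\{a_2,c_{2i}\}.
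\]
The same holds with links 1 and 2 exchanged. Thus $\mathcal F_m(i)\le2b_i$, and either hypothesis of (b) gives \eqref{eq:scalar} with $\gamma=2\beta$ and $r_i=a-b_i$. At an index $i$ that minimizes $\alpha_i$ we have $(\Lambda\alpha)_i\ge0$, so $r_i<0$. In particular $a<\cm$.

Put $S=Q_1+Q_2$, $\varepsilon_j=a_j/(2\cm)$ and $z=\theta-\cm/w$. Note that $z\ge q_c$ by \eqref{eq:crit}. Define
\[
U_j=\max\{Q_j,\varepsilon_jS\},\qquad X=U_1+U_2+(Q_3-z)^+ .
\]
Call link $j$ \emph{short} when $Q_j<\varepsilon_jS$. Set $g_j=a_j/2$ if link $j$ is short, and $g_j=f_{j3}$ otherwise. Since $\varepsilon_j\dot S\le\varepsilon_j\cm=a_j/2$, applying \eqref{eq:plus} to $\varepsilon_jS-Q_j$ gives
\[
\dot U_j\le a_j-g_j .
\]
Suppose that $X>2q_c$. Again there are two cases.
\begin{itemize}
\item If $Q_3>z$, then $f_3=c_{3I}$ and $w(\theta-Q_3)\le\cm$. A short link has $f_{j3}\le\varepsilon_j\cm=g_j$, so $f_{j3}\le g_j$ for both links. Hence
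\[
\dot X\le a-g_1-g_2+f_{13}+f_{23}-c_{3I}\le a-c_{3I}.
\]
\item If $Q_3\le z$, then $X=U_1+U_2\le2S$, so $S>q_c$. Both $vS$ and $w(\theta-Q_3)$ are at least $\cm$, so $f_{j3}\ge\min\{c_{jI},\cm Q_j/S\}$. Put $y_j=\cm U_j/S$. A short link has $g_j=y_j$, so $g_j\ge\min\{c_{jI},y_j\}$ for both links. Since $y_j\ge a_j/2$ and $y_1+y_2\ge\cm\ge c_{3I}$,
\[
g_1+g_2\ge\min\{c_{1I}+c_{2I},\;c_{1I}+y_2,\;c_{2I}+y_1,\;y_1+y_2\}\ge b_I .
\]
Hence $\dot X=\dot U_1+\dot U_2\le a-b_I$.
\end{itemize}
In both cases $\dot X\le r_I$. Lemma~\ref{le:single} applies with $K=2q_c$, and $|Q|\le X+\theta$ gives \eqref{eq:strong}. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}\label{app:sharp}

Choose $d$ with $1/\gamma<d<1/(2\beta)$, and set
\[
a=1+d,\qquad \alpha_1=1,\qquad \alpha_2=\frac{2}{1-2\beta d},\qquad c=2a-1+\frac{\alpha_2}{\beta}.
\]
Take $\lambda_{12}=\lambda_{21}=v=w=1$, $\theta=2c$ and $c_1=c_2=[c,\,1]$. Then \eqref{eq:crit} holds with $q_c=c$, and $[\underline{q_2},\overline{q_2}]=[1,2c-1]$. For $q_1\ge c$ and $q_2$ in this interval, $f_{12}+f_2$ equals $\min\{c,2c-q_2\}+\min\{q_2,c\}$ in mode~1 and equals $2$ in mode~2. So $\mathcal F_1=[c+1,\,2]$, and both inequalities in \eqref{eq:bil} hold with equality.

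In mode~2 we have $\dot Q_1\ge d$. Started there, the chain makes no jump before time $t$ with probability $e^{-t}$. Hence $\E\,e^{\gamma|Q(t)|}\ge e^{(\gamma d-1)t}$, and \eqref{eq:stable} fails. \qed

\subsection{Proof of Corollary~\ref{co:mean}}\label{app:mean}

We use the standard perturbation by a solution of the Poisson equation. Let $r_i=a-b_i$ and $\rho=\sum_ip_ir_i<0$. By irreducibility, the range of $\Lambda$ is $\{x:\sum_ip_ix_i=0\}$, so some $h\in\mathbb R^m$ satisfies $(\Lambda h)_i=\rho-r_i$ for all $i$. For small $\gamma>0$, the numbers $\alpha_i=1+\gamma h_i$ are positive and
\[
\gamma r_i\alpha_i+(\Lambda\alpha)_i=\gamma\rho+\gamma^2r_ih_i<0 .
\]
A large multiple of $\alpha$ then satisfies \eqref{eq:scalar}. For the single queue, apply Lemma~\ref{le:single} with $X=Q$ and $K=0$. For the other two systems, apply the last assertions of Theorems~\ref{th:tandem} and~\ref{th:merge} with $\beta=\gamma/2$. \qed

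\end{document}
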